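# The Quadratic Barrier in Data Valuation for Nearest Neighbor Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Data Shapley values of a K-nearest neighbor (KNN) model have a closed form (Jia et al., 2019; Wang and Jia, 2023). Evaluating it for $N$ training points and $M$ validation points takes about $NM$ operations. The known acceleration by locality sensitive hashing (LSH) gives up exactness and needs well-separated neighbors.

This paper shows when the factor $NM$ can be avoided. With exact Euclidean distances it cannot. Under the Strong Exponential Time Hypothesis, deciding whether **one** training point has negative value takes $(N+M)^{2-o(1)}$ time, **even in the plane**. An arbitrarily small distortion of the distances removes this barrier. For every $\varepsilon>0$, in any dimension and with no separation assumption, we compute the **exact** Shapley values of a $(1+\varepsilon)$-approximate KNN classifier in $\widetilde O(dN^{2-\Omega(\varepsilon/\log(2/\varepsilon))})$ operations when $M=N$. The exponent falls to $1+O(1/c)$ for distortion $c$, and to $1$ in fixed dimension. The results extend to KNN regression.

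## 1 Introduction

Data Shapley scores a training point by its average marginal contribution to a model's performance (Ghorbani and Zou, 2019). Its definition involves exponentially many models. For KNN, however, Jia et al. (2019) showed that one sort per validation point gives all the values. Wang and Jia (2023) corrected the utility function on small subsets and obtained *soft-label KNN-SV* at the same cost. Later work treats threshold and weighted variants (Wang et al., 2023, 2024; Lyu and Peng, 2026).

All of these exact algorithms examine every pair of a training point and a validation point. To avoid this, Jia et al. (2019) and Wang and Jia (2023) retrieve only the $K^*$ nearest neighbors by LSH. This has two drawbacks. The error bound per validation point is of order $1/K^*$, whereas the average value is $O(1/N)$. Moreover, the exponent in the corrected analysis of Wang and Jia (2023, Theorem 4) gives no saving once a single validation point has nearly equidistant $K^*$th and $(K^*+1)$th neighbors.

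In this paper, we ask whether exact valuation is possible in subquadratic time.

- **For exact distances, it is not** (Theorem 2). Under the Strong Exponential Time Hypothesis (SETH), the sorting algorithm is essentially optimal already in the plane, where finding a nearest neighbor takes only logarithmic time.
- **For approximate distances, it is** (Theorems 4 and 5). We let the classifier use approximate neighbors, as large retrieval systems do, and compute its Shapley values exactly. The Shapley axioms therefore hold without error. The exponents are close to those LSH needs just to *find* approximate neighbors.

To our knowledge, these are the first such lower bound for KNN-SV and the first subquadratic exact valuation algorithms that work on arbitrary data.

The proofs draw on several earlier ideas. Chinese remainder encodings give SETH lower bounds in slowly growing dimension (Chen, 2018; Saha et al., 2026). For recent fine-grained work on geometric problems, see Fischer (2026) and arXiv:2612.35694. We have not compared constructions with these last two papers and claim no priority for the arithmetic encoding itself. Our contribution there is to extract its answer from a single Shapley value.

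The algorithms use the threshold polynomials, the grouping technique and the "low rank plus sparse" viewpoint of Alman and Williams (2015, 2017). They also use the idea of probing many buckets of one hash table (Panigrahy, 2006; Andoni et al., 2017). The closest data structures are approximate rankings (Mendel and Naor, 2007) and approximate range counting (Arya and Mount, 2000; Kalavas and Psarros, 2026). The high-dimensional bound of Kalavas and Psarros becomes linear when many points lie near the boundary of the query ball. We must handle that case, because Shapley values involve balls of every radius.

## 2 Background of Data Shapley

**Data Valuation for Machine Learning.** The training set is $\{(x_i,y_i)\}_{i\in\mathcal I}$, with $\mathcal I=\{1,\dots,N\}$ and $N\ge2$. A utility function $v$ assigns a score to each subset $S\subseteq\mathcal I$. Here $v$ is a sum of $M$ utilities, one for each validation point $(q,y)$.

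**The Shapley Value.** Let the training points arrive in uniformly random order. The value $\phi_i$ is the expected change in $v$ when $i$ arrives. It is linear in $v$, so it is the sum of the values $\phi_i(q,y)$ for the individual validation points. It also satisfies $\sum_i\phi_i=v(\mathcal I)-v(\emptyset)$.

**Computational Model.** Features lie in $\mathbb Z^d$, with coordinates of absolute value at most $\Delta$. As in earlier work, upper bounds count arithmetic operations, and hash functions may be sampled from continuous distributions. The notation $\widetilde O$ hides powers of $\log(NMd\Delta)$, with the approximation parameters held fixed.

Lower bounds are for randomized word-RAM algorithms. SETH (Impagliazzo and Paturi, 2001), in its randomized form, states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables has no $O(2^{(1-\delta)n})$-time algorithm.

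## 3 Valuing Data for KNN Classification with Exact Distances

Fix $1\le K\le N$ and a validation point $(q,y)$, and put $a_i=\mathbb 1[y_i=y]$. The soft-label utility of a nonempty set $S$ is the mean of $a_i$ over the $\min(K,|S|)$ points of $S$ nearest to $q$. The empty set has utility $1/C$, where $C$ is the number of classes. Write

$$\bar a=\frac1N\sum_i a_i,\qquad H_K=\sum_{j=1}^K\frac1j,\qquad w(r)=\begin{cases}\dfrac1{r(r-1)}&r>K,\\[4pt]0&r\le K.\end{cases}$$

The known recursion unrolls as follows.

**Theorem 1 (Wang and Jia, 2023).** *Let $r_i$ be the rank of $x_i$ in the order of distance from $q$. Then*

$$\phi_i(q,y)=\frac{a_i-1/C}{N}+\frac{H_K-1}{N-1}(a_i-\bar a)+\sum_{j:\,r_j>r_i}w(r_j)(a_i-a_j).\tag{1}$$

Summing (1) over the validation set takes $O(NM(d+\log N))$ operations. Numbers of $O(\log (NM))$ bits suffice for any inverse polynomial accuracy. Our first result says that this cannot be substantially improved.

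**Theorem 2.** *Assume SETH, and fix $K\ge1$ and $\delta\in(0,1)$. There is a constant $A$ such that no algorithm running in time $O((N+M)^{2-\delta})$ distinguishes*

$$\phi_1=0\qquad\text{from}\qquad\phi_1\le-N^{-A}.$$

*This holds for two classes and features in $\mathbb Z^2$ with coordinates of absolute value at most $N^5$.*

In the proof, validation points encode one half of a truth assignment, and certain training points encode the other half. The rank of such a training point counts the satisfied groups of clauses, up to a fixed offset. The validation labels then make the Shapley value take a high-order finite difference of $w$. This difference vanishes unless every group is satisfied.

The validation set in the proof is class-balanced. On any such set, the middle term of (1) sums to zero, and the original KNN-SV of Jia et al. (2019) equals $\phi_i+M/(CN)$. Computing the original KNN-SV is therefore equally hard.

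## 4 LSH-based Exact Valuation for Approximate KNN

### 4.1 Valuing Data with Distorted Distances

A dissimilarity $\rho$ has *distortion* $c$ if

$$\|q-x\|\le\rho(q,x)\le c\,\|q-x\|$$

for all validation features $q$ and training features $x$. The $\rho$-KNN classifier sorts by $\rho$ and breaks ties uniformly at random. Its utility is the expected soft-label utility, and $\phi^\rho$ denotes its Shapley values.

For **every** subset $S$ and every $j$, the $j$th neighbor chosen by this classifier is at most $c$ times as far away as the true $j$th neighbor in $S$. Our dissimilarities are also *oblivious*: they are sampled knowing only $N,M,d,\Delta$. Hence the classifier trained on $S$ uses no information about points outside $S$.

We specify $\rho$ by nested $M\times N$ zero-one *ball matrices* $B_0\le B_1\le\dots\le B_L$, where $B_L$ is all ones. The *level* of a pair is the least $s$ with $B_s(q,x)=1$, and $\rho$ is a strictly increasing function of the level. The *size* of a factorization $B_s=U_sV_s^\top$ is the number of nonzero entries in its two factors.

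**Theorem 3.** *Given factorizations of $B_0,\dots,B_L$ of total size $Z$, all the values $\phi^\rho_1,\dots,\phi^\rho_N$ can be computed exactly in $\widetilde O(Z+(L+1)(N+M))$ operations. The bound does not depend on $K$ or $C$.*

### 4.2 Efficiently Factoring the Ball Matrices with LSH

Ordinary LSH lists the points of a ball, which is too slow for large balls. We instead apply a low-degree polynomial to a few hash bits. This gives a low-rank matrix that is a valid ball matrix except on a polynomially small fraction of pairs. The remaining difficulty is to find those pairs without inspecting the others. We do so by checking the matrix against independent copies with shifted thresholds.

> **Algorithm 1: Exact soft-label KNN-SV under distortion $1+\varepsilon$**
>
> 1. For each radius in a geometric sequence:
>    - Build a low-rank matrix $F$ from the hash bits.
>    - Build a nonnegative low-rank matrix $E$ that is positive where $F$ fails a check.
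>    - Sum $E$ over small blocks by rectangular matrix multiplication.
>    - Inspect the blocks with positive sum, and correct the invalid entries of $F$.
> 2. Apply Theorem 3 to the corrected matrices.

**Theorem 4.** *There is an absolute constant $\kappa>0$ with the following property. For every $\varepsilon\in(0,1]$ there is an oblivious random dissimilarity $\rho$, always of distortion at most $1+\varepsilon$, for which Algorithm 1 outputs exactly $\phi^\rho$ with probability at least $1-1/(N+M)$. The expected number of operations is*

$$\widetilde O\!\left(\frac{d\,NM}{\min(N,M)^{\kappa\varepsilon/\log(2/\varepsilon)}}\right).$$

*For fixed $d$, a deterministic choice of $\rho$ allows $\widetilde O(N+M)$ operations.*

A larger distortion brings the exponent arbitrarily close to 1 in every dimension.

**Theorem 5.** *Fix $\Gamma\ge1$ and put $\nu=N+M$. There is an oblivious random dissimilarity $\rho$ for which $\phi^\rho$ can be computed exactly in $\widetilde O(d\nu+M\nu^{180/\Gamma})$ expected operations. Moreover:*

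1. *With probability at least $1-1/\nu$, the distortion of $\rho$ is at most $48\Gamma$.*
2. *For any fixed subset and validation point, the chosen neighbors are $48\sqrt\Gamma$-approximate with probability at least $1-1/\nu-O_\Gamma(K\nu^{-7/\Gamma})$.*

For comparison, let $M=N$. LSH finds approximate neighbors for all validation points in time $N^{2-\Theta(\varepsilon)}$ for factor $1+\varepsilon$, and $N^{1+O(1/c^2)}$ for a large factor $c$ (Andoni and Indyk, 2006). Theorem 4 matches the first saving up to a logarithm. Part 2 of Theorem 5 matches the second exponent up to a constant, under the usual per-query guarantee. Algebraic methods can find neighbors faster still (Alman et al., 2016).

The exponent in Theorem 4 must tend to 2 as $\varepsilon\to0$.

**Theorem 6.** *Assume SETH. For every $\delta>0$ there is a $c>1$ such that no $O((N+M)^{2-\delta})$-time algorithm outputs $\phi^\rho$ for a dissimilarity of distortion $c$, even one of its own choosing. This holds for $K=1$ and $d=O(\log(N+M))$.*

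The values $\phi^\rho$ are exact for the approximate classifier. They need not be close to the Euclidean values on every input. They are close, however, when the two orders agree on their first $K^*$ positions. For each $i$, the remaining terms of (1) have a common sign and total magnitude at most $1/\max(K^*,K)$. That quantity then bounds the difference for this validation point.

The contrast with Theorem 2 does not come from arithmetic on long numbers. All our factors have integer entries of polylogarithmic length, so polylogarithmic precision gives accuracy $N^{-A}$.

## 5 Extension: Exact SV for Soft-label KNN Regression

For regression, Wang and Jia (2023) give a nonempty set $S$ the utility $-(\hat y_S-y)^2$, where $\hat y_S$ is the mean label of its $\min(K,|S|)$ nearest points. The empty set has utility $-y^2$.

**Theorem 7.** *Theorems 4 and 5 hold for this utility, for every $K$ and arbitrary real labels. Theorem 2 holds for it with $K=1$ and labels in $\{0,1\}$.*

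## 6 Conclusion

Under SETH, exact KNN-SV takes essentially quadratic time even for one point in the plane. Allowing any fixed distortion of the distances makes exact valuation subquadratic in every dimension. The results are asymptotic: the constants are not optimized, and we report no experiments. We leave open whether the exponent $1+O(1/c^2)$ is attainable with distortion $c$ for all subsets simultaneously.

## A Proofs

Auxiliary notation is local to each proof.

### A.1 Proof for Theorem 1

We include a short derivation because it is reused for regression.

Point $i$ has exactly $t$ predecessors with probability $1/N$. For $t=0$ its contribution is $a_i-1/C$. For $1\le t<K$ its expected contribution is

$$\frac1{t+1}\Big(a_i-\frac1{N-1}\sum_{j\ne i}a_j\Big)=\frac{N(a_i-\bar a)}{(t+1)(N-1)}.$$

These cases give the first two terms of (1).

For $t\ge K$, point $i$ contributes only by displacing some $j$ with $r_j>r_i$. The contribution is then $(a_i-a_j)/K$. This happens exactly when, among the points of rank at most $r_j$, point $i$ is the $(K+1)$th to arrive and $j$ is among the first $K$. That event has probability $Kw(r_j)$. ∎

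### A.2 Proof for Theorem 2

Choose $k$ so that $k$-SAT has no $O(2^{(1-\delta^2/4)n})$-time algorithm, and put $g=\lceil2k/\delta\rceil$. Take a $k$-CNF formula on $n$ variables, with $n$ large. After adding dummy variables, $n=2gl$ for an integer $l$.

**Step 1: Encoding assignments.** Split the variables into $g$ left blocks and $g$ right blocks, each of size $l$. Give the blocks distinct primes in $(2^l,2^{l+1})$. An assignment to a block is then a residue modulo its prime.

Group the clauses by the set of blocks they touch. The number $m$ of groups satisfies $1\le m\le(2g)^k$, and each group touches at most $k$ blocks. For a left assignment $\alpha$ and a right assignment $\beta$, let $\mathrm{Sat}(\alpha,\beta)\subseteq[m]$ be the set of groups whose clauses all hold.

Let $P$ be $2^m$ times the product of the left primes, and let $Q$ be the product of the right primes. Define $P_j$ and $Q_j$ in the same way, using only the blocks touched by group $j$. In particular, $2^m\mid P_j$ and $\gcd(P_j,Q_j)=1$. The Chinese remainder theorem gives:

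- for each $\beta$, an integer $b=b(\beta)\in[0,Q)$ whose residues are the blocks of $\beta$;
- for each $\alpha$ and $T\subseteq[m]$, an integer $a=a(\alpha,T)\in[0,P)$ whose residues are the blocks of $\alpha$, and whose residue modulo $2^m$ encodes $T$.

The integer $t=Q_ja+P_jb$ determines $a\bmod P_j$ and $b\bmod Q_j$, since

$$a\equiv Q_j^{-1}t\pmod{P_j},\qquad b\equiv P_j^{-1}t\pmod{Q_j}.$$

It therefore determines $T$ and every variable in group $j$. Hence there is a polynomial-time function $\chi_j:\mathbb Z\to\{0,1\}$ such that

$$\chi_j(Q_ja+P_jb)=\mathbb 1[\,j\in T\cap\mathrm{Sat}(\alpha,\beta)\,].\tag{2}$$

We set $\chi_j(t)=0$ when a decoded residue is not a block assignment.

**Step 2: Encoding clauses in ranks.** Let $R=\max_j(Q_jP+P_jQ)$. The training set consists of:

- the point $x_1=(0,-2R)$, with label 1;
- a *marker* $(0,b(\beta))$ for each $\beta$, with label 0;
- for each $j\in[m]$ and each integer $t\in[-R,R]$, two points with label 1:

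$$\frac1{P_j}\Big(-Q_j,\ t+\frac14-\frac{\chi_j(t)}2\Big)\qquad\text{and}\qquad\frac1{P_j}\Big(Q_j,\ t+\frac14\Big).$$

Fix $a=a(\alpha,T)$ and order the points by $f_a(u_1,u_2)=au_1+u_2$. Since $P_j\ge2$, every point other than $x_1$ has $f_a\ge-R-1/8$. So $x_1$ comes first.

Consider the marker $(0,b)$. A point of the first kind precedes it exactly when

$$t+\tfrac14-\tfrac12\chi_j(t)<Q_ja+P_jb.$$

For each $j$, there are $R+Q_ja+P_jb+\chi_j(Q_ja+P_jb)$ such points. A point of the second kind precedes it exactly when $t+\frac14<P_jb-Q_ja$, and there are $R+P_jb-Q_ja$ of these. No point ties with a marker.

When the two counts are added, the terms $Q_ja$ cancel. By (2), the marker has rank

$$r_\beta+|T\cap\mathrm{Sat}(\alpha,\beta)|,\tag{3}$$

where

$$r_\beta=2+\#\{\beta':b(\beta')<b(\beta)\}+\sum_{j=1}^m\big(2R+2P_jb(\beta)\big).$$

This offset depends on neither $\alpha$ nor $T$, and it exceeds $K$ for large $n$.

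**Step 3: Realizing the orders by distances.** Multiply all training features by $4P$, which makes them integral. Let $W=1+\max_i\|x_i\|^2$. For each pair $(\alpha,T)$, create the validation feature $q=-W(a,1)$. Then

$$\|x-q\|^2=\|x\|^2+2Wf_a(x)+\|q\|^2.$$

Since $f_a$ is now integer-valued, $f_a(x)<f_a(x')$ implies $\|x-q\|<\|x'-q\|$. Thus $x_1$ is nearest to $q$, and the markers have the ranks (3), however other ties are broken. Give $q$ label 0 if $|T|$ is even, and label 1 otherwise.

**Step 4: Computing the value.** Apply (1) with $C=2$. A validation point with label 1 contributes

$$\theta+\sum_\beta w\big(r_\beta+|T\cap\mathrm{Sat}(\alpha,\beta)|\big)$$

to $\phi_1$, where $\theta$ does not depend on $q$. With label 0, every $a_i$ becomes $1-a_i$, so the contribution changes sign. The terms $\theta$ cancel, leaving

$$\phi_1=-\sum_{\alpha,\beta}\ \sum_{T\subseteq[m]}(-1)^{|T|}\,w\big(r_\beta+|T\cap\mathrm{Sat}(\alpha,\beta)|\big).$$

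For $r>K$ we have $w(r)=\int_0^1u^{r-2}(1-u)\,du$. The inner sum therefore equals

$$\int_0^1u^{r_\beta-2}(1-u)\prod_{j=1}^m\Big(1-u^{\mathbb 1[j\in\mathrm{Sat}(\alpha,\beta)]}\Big)\,du.$$

This is zero if some group is unsatisfied. Otherwise it equals

$$\frac{(m+1)!}{(r_\beta-1)\,r_\beta\cdots(r_\beta+m)}\ge N^{-(m+2)},$$

because $r_\beta+m$ is then a rank and so is at most $N$. Put $A=(2g)^k+2$. An unsatisfiable formula gives $\phi_1=0$, and a satisfiable one gives $\phi_1\le-N^{-A}$.

**Step 5: Size.** We have $M=2^{m+n/2}\le P\le R\le N/4$ and

$$N=O(R)=O(2^{(g+k)l})=O(2^{(1+\delta/2)n/2}).$$

Training coordinates have absolute value at most $8PR\le N^2/2$. Hence $W\le N^4$, and all coordinates are at most $N^5$ in absolute value. The instance is built in $N\cdot\mathrm{poly}(n)$ time.

An $O((N+M)^{2-\delta})$-time algorithm would thus solve $k$-SAT in time $O(2^{(1-\delta^2/4)n})$, a contradiction. ∎

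### A.3 Proof for Theorem 3

Fix $(q,y)$. Let $T_s$ be the set of training points at level $s$. Put $n_s=|T_s|$, $m_s=n_0+\dots+n_s$ and $m_{-1}=0$. Let $\alpha_s$ be the mean of $a_i$ over $T_s$, or zero if $T_s$ is empty. Define

$$W_s=\sum_{r=m_{s-1}+1}^{m_s}w(r),\qquad W'_s=\sum_{r=m_{s-1}+1}^{m_s}w(r)\,\frac{r-m_{s-1}-1}{n_s-1},$$

with $W'_s=0$ if $n_s\le1$. Both take constant time to compute from prefix sums of $w(r)$ and $rw(r)$.

By linearity, $\phi_i^\rho(q,y)$ is the average of (1) over the tie-breaking orders. Let $i\in T_s$ and $j\in T_t\setminus\{i\}$. The average of $w(r_j)\mathbb 1[r_j>r_i]$ is $W_t/n_t$ if $t>s$, is $W'_s/n_s$ if $t=s$, and is zero if $t<s$. Therefore

$$\phi^\rho_i(q,y)=\frac{a_i-1/C}{N}+\frac{H_K-1}{N-1}(a_i-\bar a)+W'_s(a_i-\alpha_s)+\sum_{t>s}W_t(a_i-\alpha_t).$$

Write this as $f_s(q,y)\,a_i+g_s(q,y)$, and set $f_{L+1}=g_{L+1}=0$. Suffix sums give all these coefficients in $O(L+1)$ operations from the numbers $n_s$ and $n_s\alpha_s$.

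Let $B'_s$ be $B_s$ with every entry set to zero whose row and column labels differ. It has a factorization of the same size as $B_s$: in each factor, move the entry in column $z$ of a row with label $y$ to a new column $(z,y)$.

The row sums of $B_s$ and $B'_s$ give $n_s$ and $n_s\alpha_s$ by differencing, for all validation points at once. Now regard $f_s$ and $g_s$ as vectors indexed by the validation set. Since the matrices are nested, telescoping gives

$$\phi^\rho=\sum_{s=0}^L\Big[(B'_s)^\top(f_s-f_{s+1})+B_s^\top(g_s-g_{s+1})\Big].$$

Each matrix-vector product is evaluated through its factorization, which gives the stated cost. ∎

### A.4 Proof for Theorem 4

We obtain distortion $(1+\varepsilon)^2$. Replacing $\varepsilon$ by $\varepsilon/3$ gives the theorem.

**Step 1: Reduction to one radius.** Let $B_0(q,x)=\mathbb 1[q=x]$, which has a factorization of size $N+M$. For $s\ge1$, put $r_s=(1+\varepsilon)^{s-1}$. Suppose that

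$$\mathbb 1[\|q-x\|\le r_s]\ \le\ B_s(q,x)\ \le\ \mathbb 1[\|q-x\|\le r_{s+1}].\tag{4}$$

Then the matrices are nested, and $B_L$ is all ones for some $L=O(\varepsilon^{-1}\log(2d\Delta))$. Set $\rho=0$ at level 0 and $\rho=r_{s+1}$ at level $s\ge1$. Nonzero distances are at least 1, so the distortion is at most $(1+\varepsilon)^2$.

For fixed $d$, take a grid with cells of diameter $\varepsilon r_s$. Let $B_s(q,x)=1$ when the cell of $x$ meets the ball of radius $r_s$ about $q$. This satisfies (4). Indexing the columns of the factors by cells gives size $N+O_d(\varepsilon^{-d}M)$, which proves the last claim of the theorem.

For general $d$, fix $r=r_s$. Call a pair *near* if its distance is at most $r$, and *far* if its distance exceeds $(1+\varepsilon)r$. Set

$$n=\min(N,M),\qquad\lambda=\frac{\varepsilon}{88},\qquad\gamma=\frac{\lambda}{10^4\ln(1/\lambda)},\qquad\tau=\gamma\ln n.$$

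For $\tau\ge1$, let $J$ be the least integer with $2^J>2\sqrt\tau/\lambda$, and put

$$k=4^J\le16\tau/\lambda^2,\qquad\eta=2(J+1)e^{-2\tau}.$$

We will factor a matrix satisfying (4) in $\widetilde O(dNMe^{-\tau})$ expected operations. If $\tau<1$ or $\eta>1/2$, then $e^\tau=\widetilde O(1)$, and we simply compute all distances. Assume otherwise.

**Step 2: Hash bits.** Take the hash function $\lfloor(\omega^\top x+b)/r\rfloor$ of Datar et al. (2004), with $\omega$ standard Gaussian and $b$ uniform on $[0,r]$. Assign an independent random bit to each bucket, as in Kalavas and Psarros (2026). Two points at distance $tr$ receive different bits with probability

$$p(t)=\tfrac12\big(1-\mathbb E(1-t|\xi|)_+\big),\qquad\xi\sim\mathcal N(0,1).$$

This function is nondecreasing, and

$$p(1+\varepsilon)-p(1)\ge\tfrac\varepsilon2\,\mathbb E\big[|\xi|\,\mathbb 1[|\xi|\le\tfrac12]\big]=\tfrac\varepsilon2\sqrt{2/\pi}\,(1-e^{-1/8})\ge4\lambda.$$

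Let $u(x)\in\{0,1\}^k$ consist of $k$ independent such bits. For a fixed pair, the entries of $z=u(q)\oplus u(x)$ are independent Bernoulli variables with mean $p=p(\|q-x\|/r)$.

Let $\mu_j$ be the mean of the first $4^j$ entries of $z$. Call the pair *typical* if $|\mu_j-p|\le\sqrt\tau\,2^{-j}$ for all $0\le j\le J$. By Hoeffding's inequality, each pair is typical with probability at least $1-\eta$.

**Step 3: A threshold polynomial.** We adapt the recursion of Alman and Williams (2015). Put $\delta_j=3\sqrt\tau\,2^{-j}$. Let $I_{j,\theta}$ be the polynomial that interpolates $\mathbb 1[\mu\le\theta]$ at the multiples of $4^{-j}$ in $[\theta-2\delta_j,\theta+2\delta_j]$. Its degree is at most $12\sqrt\tau\,2^j$.

Let $P_{0,\theta}$ be the affine function equal to $\mathbb 1[z_1\le\theta]$ for $z_1\in\{0,1\}$, and define

$$P_{j,\theta}=P_{j-1,\theta-\delta_j}+\big(P_{j-1,\theta+\delta_j}-P_{j-1,\theta-\delta_j}\big)\,I_{j,\theta}(\mu_j).$$

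A typical pair has $|\mu_j-\mu_{j-1}|\le\delta_j$. For such a pair, $P_{j,\theta}(z)=\mathbb 1[\mu_j\le\theta]$, by induction on $j$:

- If $\mu_{j-1}\le\theta-\delta_j$, both sides are 1.
- If $\mu_{j-1}>\theta+\delta_j$, both sides are 0.
- Otherwise the recursion returns $I_{j,\theta}(\mu_j)$, and $\mu_j$ is an interpolation node.

A *test with threshold $\theta$* is the matrix $F(q,x)=P_{J,\theta}(u(q)\oplus u(x))$, built from fresh hash bits. On a typical pair,

$$F\in\{0,1\},\qquad F=1\Rightarrow p<\theta+\lambda/2,\qquad F=0\Rightarrow p>\theta-\lambda/2.\tag{5}$$

The recursion has $2^J$ leaves, so any single entry of $F$, typical or not, takes $\mathrm{poly}(k)$ operations.

The degree of $P_{J,\theta}$ is at most $24\sqrt\tau\,2^J\le96\tau/\lambda$. For fixed $q$, each $z_j$ is affine in $u_j(x)$. Expanding in multilinear monomials of $u(x)$ therefore factors $F$, and also $1-F$, with inner dimension

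$$R=\sum_{i\le96\tau/\lambda}\binom ki\le\lambda^{-96\tau/\lambda}(1+\lambda)^k\le e^{100(\tau/\lambda)\ln(1/\lambda)}=n^{0.01}.$$

Following the recursion, each row of the factors takes $R^2\,\mathrm{poly}(k)$ operations. The interpolants take integer values at all multiples of $4^{-j}$, so the entries of the factors are integers, of $\mathrm{poly}(k)$ bits.

**Step 4: The ball matrix and its detector.** Let $F$ be a test with threshold $p(1)+2\lambda$. Call a pair *bad* if $F\notin\{0,1\}$, or it is near and $F=0$, or it is far and $F=1$. Define

$$B_s(q,x)=\begin{cases}\mathbb 1[\|q-x\|\le r]&\text{if the pair is bad},\\F(q,x)&\text{otherwise}.\end{cases}$$

This definition is oblivious and always satisfies (4). It remains to list the bad pairs.

Put $m=\lceil\log_2(LNM(N+M))\rceil$. For $1\le\ell\le m$, take independent tests $F^-_\ell$ and $F^+_\ell$ with thresholds $p(1)+\lambda$ and $p(1)+3\lambda$. With entrywise products, define

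$$E=F^2(1-F)^2+\sum_{\ell=1}^m\Big[(1-F)^2(F^-_\ell)^2+F^2(1-F^+_\ell)^2\Big]\ \ge0.$$

*The detector is sparse.* Suppose a pair is typical for all the tests. By (5), having $F=0$ and $F^-_\ell=1$ would put $p$ both above and below $p(1)+3\lambda/2$. Having $F=1$ and $F^+_\ell=0$ would put it both below and above $p(1)+5\lambda/2$. So $E=0$ on this pair. Consequently $\Pr[E>0]\le(2m+1)\eta$ for every pair, including those that are neither near nor far.

*The detector finds the bad pairs.* If $F\notin\{0,1\}$, then $E>0$. If a near pair has $F=0$ and $E=0$, then every $F^-_\ell$ is 0. By (5), the pair is then atypical for all $m$ of these tests, which has probability at most $2^{-m}$. Far pairs are handled in the same way by the tests $F^+_\ell$. By a union bound, with probability at least $1-1/(N+M)$, every bad pair at every radius has $E>0$.

**Step 5: Listing the positive entries.** Each summand of $E$ is an entrywise product of four matrices with inner dimension $R$. It thus has a factorization with inner dimension $R^4\le n^{0.04}$. Building all these factors costs $\widetilde O((N+M)(d+n^{0.04}))$. This is within the budget, since $N+M\le2NM/n$.

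Split the rows and the columns of $E$ into groups of at most $g=\lceil e^{\tau/2}\rceil$. Add up the rows of each factor within each group. The product of the resulting matrices gives the sum of that summand over every block.

Coppersmith (1982) multiplies a $t\times t^{0.1}$ matrix by a $t^{0.1}\times t$ matrix in $t^2\,\mathrm{polylog}(t)$ operations. There are at least $n^{0.9}$ groups on each side, so tiling gives all block sums of $E$ in $\widetilde O(NM/g^2)$ operations.

Since $E\ge0$, a block contains a positive entry exactly when its sum is positive. The expected number of such blocks is at most $(2m+1)\eta NM$. In each of them, evaluate $F$ and the true distance for every pair. The expected total cost is

$$\widetilde O\big(NM/g^2+d\,\eta NMg^2\big)=\widetilde O(dNMe^{-\tau}).$$

This finds the nonzero entries of $B_s-F$. Appending $B_s-F$ and the identity matrix to the two factors of $F$ gives a factorization of $B_s$. Since $e^\tau=n^\gamma$, Theorem 3 completes the proof. ∎

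### A.5 Proof for Theorem 5

**Step 1: A lattice.** Let $V_b$ be the volume of the unit ball in $\mathbb R^b$. Rogers (1959) proved that lattice coverings by balls exist with density $b(\log b)^{O(1)}$. So for large $b$ there is a lattice $\Lambda\subset\mathbb R^b$ with covering radius at most 1 and $V_b/\det\Lambda\le b^2$.

Put $J=\lceil\log_2(2\Gamma+1)\rceil$, and fix a large $b$ with $3J\ln b/b\le1/\Gamma$. Let $k=bt$ be the least multiple of $b$ that is at least $60\ln\nu$. The product lattice $\Lambda'=\Lambda^t/\sqrt t\subset\mathbb R^k$ has covering radius at most 1.

By Stirling's formula, $V_k\le(2\pi e/k)^{k/2}$ and $V_b\ge(2\pi e/b)^{b/2}/b$. Hence

$$\frac{V_k}{\det\Lambda'}\le V_k\,t^{k/2}\Big(\frac{b^2}{V_b}\Big)^t\le b^{3t}\le e^{k/(J\Gamma)}.\tag{6}$$

**Step 2: The ball matrices.** Rescale the features so that nonzero distances are at least $\Gamma$. Let $G$ be a $k\times d$ matrix with independent $\mathcal N(0,1/k)$ entries. For a unit vector $x$, the Johnson–Lindenstrauss bound gives

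$$\Pr\big[\,|\|Gx\|^2-1|>3/4\,\big]\le2e^{-9k/128}.$$

So, with probability at least $1-1/\nu$, the map $G$ preserves all $NM$ distances within a factor of 2. Call this event $\mathcal E$.

For $j\ge1$, put $R_j=\Gamma4^j$, and shift $R_j\Lambda'$ by an independent uniformly random vector. Let $z_j(x)$ be the point of the shifted lattice nearest to $Gx$, so that $\|Gx-z_j(x)\|\le R_j$. For $s\ge1$, set $B_s(q,x)=1$ exactly when

$$\|Gq-z_j(x)\|\le R_j+2^{s+j}\quad\text{for all }j\ge s.\tag{7}$$

Let $B_0=\mathbb 1[q=x]$. Choose $L=\widetilde O(1)$ so that $4^L$ is at least twice the largest possible distance, and take $B_L$ to be all ones. These matrices are nested, because increasing $s$ removes one condition and relaxes the others.

If $\|G(q-x)\|\le4^s$, then (7) holds. Conversely, the condition for $j=s$ implies $\|G(q-x)\|\le(2\Gamma+1)4^s$. It therefore implies all the conditions with $j\ge s+J$, so only $J$ conditions matter.

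Set $\rho=0$ at level 0 and $\rho=6\Gamma4^s$ at level $s\ge1$. On $\mathcal E$, a pair at level $s\ge1$ has distance between $4^s/8$ and $6\Gamma4^s$. This proves part 1.

**Step 3: Factorization.** Index the columns of the factors by tuples $(z_s,\dots,z_{s+J-1})$. The row of $x$ has a single 1, at its own tuple. The row of $q$ has a 1 at every tuple satisfying (7).

The expected number of points of a randomly shifted lattice in a ball is the volume of the ball divided by the determinant. By independence and (6), the expected number of ones in the row of $q$ is at most

$$\prod_{j=s}^{s+J-1}e^{k/(J\Gamma)}\Big(1+\frac{2^{s-j}}\Gamma\Big)^k\le e^{3k/\Gamma}=O_\Gamma(\nu^{180/\Gamma}).$$

To list the lattice points in one of these balls, choose their $t$ blocks one at a time. The radius is at most $2R_j$, so each block has $O_b(t^{b/2})$ candidates. Keep a partial choice only if its nearest completion, computed block by block, lies in the ball. Every retained choice leads to an output, so each output costs $\widetilde O(1)$. Theorem 3 now gives the running time.

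**Step 4: A fixed subset.** Fix $q\ne x$. Let $s\ge1$ be least with $2\|q-x\|\le\sqrt\Gamma\,4^s$. Since $\|q-x\|\ge\Gamma$, we have $\sqrt\Gamma\,4^s\le8\|q-x\|$. Thus $B_s(q,x)=1$ implies $\rho(q,x)\le48\sqrt\Gamma\,\|q-x\|$.

Write $\xi=G(q-x)$ and $e_j=Gx-z_j(x)$. The random shift makes $e_j$ independent of $G$, and the direction of $\xi$ is uniform.

On $\mathcal E$ we have $\|\xi\|^2\le\Gamma16^s\le R_j2^{s+j}$ for $j\ge s$. If condition $j$ of (7) fails, expanding $\|\xi+e_j\|^2$ gives $\langle\xi,e_j\rangle>R_j2^{s+j}/2$. The cosine of the angle between $\xi$ and $e_j$ then exceeds $1/(2\sqrt\Gamma)$. By the spherical cap bound, this has probability at most $e^{-k/(8\Gamma)}\le\nu^{-7/\Gamma}$.

Take a union bound over the $J$ conditions and the at most $K$ true nearest neighbors in the given subset. On $\mathcal E$, no distance is underestimated by $\rho$. Comparing order statistics proves part 2. ∎

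### A.6 Proof for Theorem 6

Rubinstein (2018, Theorem 4.1 and its proof) shows the following under SETH. For every $\delta>0$ there is an $\varepsilon\in(0,1)$ for which this problem has no $O(n^{2-\delta})$-time algorithm: given sets $\mathcal A,\mathcal B\subseteq\{0,1\}^d$ of at most $n$ vectors, with $d=\Theta(\log n)$, decide whether their minimum Hamming distance is at most $(1-\varepsilon)d/2$ or at least $d/2$.

Write the vectors over $\{\pm1\}$. The minimum squared distance is then at most $2(1-\varepsilon)d$ or at least $2d$. Append $h=\lceil(1-\varepsilon)d\rceil$ zero coordinates to every vector. Train on $\mathcal A$ with label 0, together with the point $z=(0^d,1^h)$ with label 1. Validate on $\mathcal B$ with label 1.

Every validation point is at squared distance $d+h$ from $z$. Let $c=1+\varepsilon/8$. For large $d$,

$$c^2\cdot2(1-\varepsilon)d<d+h\qquad\text{and}\qquad c^2(d+h)<2d.$$

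So, for any $\rho$ of distortion $c$, the full training set has utility at most $M-1$ in the first case and exactly $M$ in the second. The sum $\sum_i\phi_i^\rho=v(\mathcal I)-M/2$ distinguishes the two cases. ∎

### A.7 Proof for Theorem 7

**Algorithms.** Use the notation of A.3, and put $e_j=y_j-y$. We claim that, on each set $T_s$, the value $\phi_i^\rho(q,y)$ is a quadratic polynomial in $y_i$. We also claim that all its coefficients can be found in $O((L+1)^3)$ operations from the sums of $1$, $y_j$ and $y_j^2$ over each level, after $O(N)$ preprocessing shared by all validation points.

Suppose first that $i$ has $t<K$ predecessors, and let $Z$ be the sum of their $e_j$. The contribution of $i$ is $y^2-e_i^2$ for $t=0$, and $Z^2/t^2-(Z+e_i)^2/(t+1)^2$ otherwise. With $p_1=\sum_{j\ne i}e_j$ and $p_2=\sum_{j\ne i}e_j^2$,

$$\mathbb EZ=\frac{tp_1}{N-1},\qquad\mathbb EZ^2=\frac{tp_2}{N-1}+\frac{t(t-1)(p_1^2-p_2)}{(N-1)(N-2)},$$

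where the last term is absent for $t\le1$. Summing over $t<K$ gives a linear combination of $y^2,e_i^2,e_ip_1,p_1^2,p_2$, whose coefficients depend only on $N$ and $K$. This has the claimed form.

Otherwise, as in A.1, point $i$ displaces a point $j$ with $r_j>r_i$ with probability $Kw(r_j)$. The other $K-1$ neighbors are a uniform subset of the $r_j-2$ points other than $i$ that precede $j$. The total contribution is

$$\sum_{j:\,r_j>r_i}\frac{w(r_j)}K\Big[e_j^2-e_i^2+\frac{2(K-1)}{r_j-2}\sum_{l\ne i:\,r_l<r_j}(e_j-e_i)e_l\Big].$$

Only ranks $r_j>K$ occur, and the inner sum is omitted when $K=1$.

Now average over ties. The coefficients of $e_j^2-e_i^2$ and $(e_j-e_i)e_l$ then depend only on the levels of their indices. A coefficient vanishes if $i$ or $l$ has a higher level than $j$. Otherwise, let $j\in T_s$, and let $h\in\{0,1,2\}$ of the other indices lie in $T_s$. A rank weight $\omega(r_j)$, restricted to the event that the other indices precede $j$, averages to

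$$\frac1{n_s}\sum_{r=m_{s-1}+1}^{m_s}\omega(r)\binom{r-m_{s-1}-1}{h}\Big/\binom{n_s-1}{h}.$$

This takes constant time from prefix sums of $\omega(r)$, $r\omega(r)$ and $r^2\omega(r)$.

For any fixed levels, the sums of $e_j^2-e_i^2$ and $(e_j-e_i)e_l$ over distinct $j,l\ne i$ are quadratic in $e_i$. Their coefficients are determined by the three sums for each level. This proves the claims.

Multiplying each $B_s$ by the vectors $(1)_i$, $(y_i)_i$ and $(y_i^2)_i$ gives those sums. Three transposed products per level then accumulate the polynomial coefficients over the validation set, as in A.3. Since $L=\widetilde O(1)$, the bounds of Theorems 4 and 5 are unchanged.

**Lower bound.** Let $K=1$ and let all labels lie in $\{0,1\}$. On nonempty sets, the total regression utility is the total classification utility minus $M$. Half of the validation labels in A.2 equal 1, so the same relation holds on the empty set. The two games therefore have the same Shapley values. ∎
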